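# Interval Data Classification under Partial Information: Chance-Constraint Approximations with a Constant, Asymptotically Optimal Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a linear chance constraint whose coefficients are independent and known only through their means and bounding intervals. Bhadra, Nath, Ben-Tal and Bhattacharyya used Bernstein bounds to replace it by a safe second order cone constraint. At every fixed risk level ε, the safety margin demanded by Bernstein bounds can exceed the necessary margin by an arbitrarily large factor. We give two safe formulations of polynomial size whose factor is bounded independently of the dimension, the intervals and the means. The first applies for ε < 1/4, is never more conservative than the earlier cone constraint, and achieves a factor below 6 for ε ≤ 0.05. The second applies for sufficiently small ε and achieves a factor tending to 2 as ε → 0. We prove that no convex safe approximation, tractable or not, has a smaller limiting worst-case factor.

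## 1 Introduction

Measurements used in classification are often reported as a range together with an average. Bhadra, Nath, Ben-Tal and Bhattacharyya [1] treat such an example as a random vector with independent features and require that it be classified correctly with probability at least 1 − ε. Their main theorem gives a second order cone constraint which is *safe*: it enforces this requirement for every distribution consistent with the data. The theorem does not bound how much margin is given away in return.

The cone constraint of [1] is a simplification of the Bernstein approximation of Nemirovski and Shapiro [2]. With means and supports alone, the latter is the best that Chernoff's method can give. Later work uses variances or mean absolute deviations [3, 4, 5], or interpolates between Bernstein bounds and conditional value-at-risk (CVaR) [6]. CVaR is safe and tighter than the Bernstein approximation, but is set aside in [2] as hard to compute. It is exact for linear constraints when means and covariances are known and independence is not assumed [7]. For a fixed sum of independent variables, there are two-sided quantile estimates in which both the quantile and the risk level change by constants [8, 9]. For the model of [1], we know of no earlier convex formulation with a dimension-free bound on the loss of margin at the same risk level.

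The main contribution of this paper is to provide such formulations and to find the best possible bound as ε → 0. Theorem 1 strengthens the theorem of [1] for ε < 1/4: it keeps every feasible point, remains safe and of polynomial size, and is within an explicit factor of the exact constraint. Theorem 2 gives a linear formulation with factor 2 + o(1) as ε → 0. Theorem 3 shows that convexity alone forces a factor 2 − o(1). In contrast, the Bernstein approximation has no finite factor.

Section 2 presents the formulations and their geometry. Section 3 compares them with Bernstein bounds and with arbitrary convex approximations. Section 4 concludes, and Appendix A contains the linear programming constructions.

## 2 Robust Classifiers with Bounded Conservatism

This section first gives a formulation for ordinary risk levels, then one with the optimal limiting factor, and finally a geometric interpretation.

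### 2.1 Maximum-Margin Formulation with a Constant Factor

Consider one example $X\in\mathbb R^n$ with label $y\in\{-1,1\}$. Its coordinates are independent, with $X_j\in[a_j,b_j]$ and $\mathbf EX_j=\mu_j$. Constant coordinates carry no uncertainty, so we assume $a_j<\mu_j<b_j$. The classification constraint $y(w^\top X-w_0)\ge1-\xi$ reads $x^\top(X-\mu)\le t$, where

$$x=-yw,\qquad t=y(w^\top\mu-w_0)-1+\xi. \tag{1}$$

The exact chance constraint is therefore $t\ge V(x)$, with

$$V(x)=\min\{t:\ \mathbf P(x^\top(X-\mu)>t)\le\epsilon\ \text{ for all such }X\}.$$

The function $V$ is nonnegative and positively homogeneous. In [1] equality also counts as a violation; that version follows on increasing $t$ by any positive amount.

A set of pairs $(x,t)$ is **safe** if $t\ge V(x)$ throughout it. It has **factor** $K$ if it contains every pair with $t\ge KV(x)$.

**Notation.** Let $X^*$ have independent coordinates, equal to $b_j$ with probability $p_j=(\mu_j-a_j)/(b_j-a_j)$ and to $a_j$ otherwise. For fixed $x$, ignore the indices with $x_j=0$ and put $Y_j=x_j(X_j^*-\mu_j)$. This variable takes two values $u_j>0$ and $-v_j<0$, the first with probability $\rho_j=v_j/(u_j+v_j)$. For an index set $I$ write

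$$S_I=\sum_{j\in I}Y_j,\qquad u_I=\sum_{j\in I}u_j,\qquad \rho_I=\prod_{j\in I}\rho_j,$$

and let $S$ be the full sum. Independent centered variables $Y_j'\in[-v_j,u_j]$ are called *admissible*, and their sums are denoted $S'_I$ and $S'$. The possible laws of $x^\top(X-\mu)$ are exactly those of the sums $S'$. Bounding a convex function $\phi$ by its chord in each coordinate, and then using Jensen's inequality, gives the classical comparison

$$\mathbf E\phi(S_I')\le\mathbf E\phi(S_I)\le\mathbf E\phi(S). \tag{2}$$

**Known margins.** The CVaR margin [10], the Bernstein margin [2] and the margin of [1, Theorem 1] are, respectively,

$$C_\alpha(x)=\min_h\Big\{h+\frac{\mathbf E(S-h)_+}{\alpha}\Big\}=\frac1\alpha\max\{\mathbf E[Sg]:0\le g\le1,\ \mathbf Eg=\alpha\}, \tag{3}$$

$$\mathrm{Ber}(x)=\inf_{\theta>0}\frac{\log\mathbf Ee^{\theta S}+\log(1/\epsilon)}{\theta},$$

$$\beta(x)=\min_z\Big\{\max_{a\le r\le b}z^\top(r-\mu)+\sqrt{2\log(1/\epsilon)}\,\|D(x-z)\|_2\Big\}.$$

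Here $D$ is diagonal, and $D_{jj}\ge0$ is the least number with $\mathbf Ee^{\theta(X_j^*-\mu_j)}\le e^{D_{jj}^2\theta^2/2}$ for all real $\theta$. The second expression in (3) is the standard dual form of CVaR. It shows that $C_\alpha$ is nonnegative and subadditive.

Let $h$ be optimal in (3) and let $s>C_\alpha(x)$. By Doob's inequality and (2), the probability that a partial sum of admissible variables reaches $s$ is at most $\mathbf E(S-h)_+/(s-h)\le\alpha$. Hence, for any subset of the variables taken in any fixed order,

$$\mathbf P\big(\text{some partial sum exceeds }C_\alpha(x)\big)\le\alpha. \tag{4}$$

This gives the first inequality in the known chain

$$V\le C_\epsilon\le\mathrm{Ber}\le\beta. \tag{5}$$

The second follows from $s_+\le e^{\theta s-1}/\theta$ by optimizing $h$. The third follows from the definition of $D$ by optimizing $\theta$.

The expectation in (3) has up to $2^n$ terms. The next lemma, proved in Appendix A, replaces it by a linear program of polynomial size.

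**Lemma 1.** *For $0<\alpha\le1/2$ and $0<\eta\le1$ there is a function $\Gamma_\alpha$ with*

$$C_\alpha\le\Gamma_\alpha\le(1+\eta)C_\alpha$$

*whose epigraph is described by $O(n^3\eta^{-2}\log^2(1/(\eta\alpha)))$ explicit homogeneous linear inequalities and auxiliary variables.*

We combine $\Gamma_\epsilon$ with $\beta$ by splitting $x$, as [1] does for the box and the ellipsoid.

**Theorem 1.** *Let $0<\epsilon<1/4$, $0<\eta\le1$, and*

$$c(\epsilon)=\frac1{1-2\epsilon}\Big(1+\frac{2-3\epsilon}{1-2\sqrt\epsilon}\Big).$$

*Consider the following constraint on $(x,t)$, with auxiliary variable $z$:*

$$\Gamma_\epsilon(z)+\beta(x-z)\le t. \tag{6}$$

*It is represented by one second order cone and $O(n^3\eta^{-2}\log^2(1/(\eta\epsilon)))$ linear inequalities. Moreover:*

1. *It is safe.*
2. *It can be satisfied whenever $t\ge\min\{\beta(x),(1+\eta)C_\epsilon(x)\}$.*
3. *It has factor $(1+\eta)(1+c(\epsilon))$.*

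*Proof.* By (5), Lemma 1 and subadditivity, (6) implies

$$t\ge C_\epsilon(z)+C_\epsilon(x-z)\ge C_\epsilon(x)\ge V(x).$$

The choices $z=0$ and $z=x$ prove the second assertion. For the third, we bound the expected overshoot of $S$ above $V(x)$.

**Lemma 2.** *Let $\epsilon<1/4$, $t=V(x)$ and $h=t(1-\epsilon)/(1-2\epsilon)$. Then*

$$\sum_{j:\,u_j>h}v_j\le\frac{\epsilon t}{1-2\epsilon},\qquad \mathbf E(S-t)_+\le c(\epsilon)\,\epsilon t.$$

*In particular, $V(x)>0$ for $x\ne0$.*

*Proof.* Put $\ell=\epsilon/(1-\epsilon)$, so that $(1-\ell)h=t$. Let $B=\{j:u_j>h\}$ and $m=\sum_Bv_j$. The first claim is $m\le\ell h$.

Suppose that it fails. Choose $s>h$ with $s\le\min_Bu_j$ and $\ell s\le m$, and put $v_j'=v_j\ell s/m$. For $j\in B$, let $Y_j'$ equal $s-v_j'$ with probability $v_j'/s$, and $-v_j'$ otherwise. Set the other variables to zero. These variables are admissible. If at least one takes its upper value, then $S'\ge s-\ell s>t$. This happens with probability at least $1-e^{-\ell}>\ell/(1+\ell)=\epsilon$, a contradiction.

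For the second claim we use the first-passage method of Hoffmann-Jørgensen [11]. Let $W$ be the sum of the $Y_j$ with $j\notin B$, and let $H=\mathbf E(W-t)_+$. Since $W$ is an admissible sum, $\mathbf P(W>t)\le\epsilon$.

Fix $r>0$. By Doob's inequality, some partial sum of $W$ exceeds $t+r$ with probability at most $H/r$. At the first such index the partial sum is at most $t+r+h$. Given that index, the sum $R$ of the remaining terms is independent of the past, and $\mathbf E(R-t)_+\le H$ by Jensen's inequality. Therefore

$$\mathbf E(W-2t-r-h)_+\le H^2/r.$$

We also have

$$(W-t)_+\le(t+r+h)\mathbf 1_{\{W>t\}}+(W-2t-r-h)_+,$$

so $H\le\epsilon(t+r+h)+H^2/r$. If $H>0$, the choice $r=H/\sqrt\epsilon$ gives

$$H\le\frac{\epsilon(t+h)}{1-2\sqrt\epsilon},$$

and this also holds when $H=0$. Finally,

$$\mathbf E(S-t)_+\le H+\sum_{j\in B}\mathbf E(Y_j)_+\le H+m\le c(\epsilon)\,\epsilon t.\qquad\square$$

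Using $V(x)$ as the trial value in the minimum in (3), we obtain

$$C_\alpha(x)\le\big(1+c(\epsilon)\,\epsilon/\alpha\big)V(x). \tag{7}$$

The case $\alpha=\epsilon$ proves the third assertion of the theorem. □

The function $1+c(\epsilon)$ is increasing. It is below 5.83 at $\epsilon=0.05$, below 4.54 at $\epsilon=0.01$, and tends to 4 as $\epsilon\to0$. Thus $\eta=0.02$ gives a factor below 6 for all $\epsilon\le0.05$. The three assertions also hold, with the same proof, when $\beta$ is replaced by Ber. The resulting convex constraint contains the full Bernstein approximation.

For a training set, the classifier is obtained from the second order cone program

$$\min_{w,\,w_0,\,\xi\ge0}\ \tfrac12\|w\|_2^2+C\sum_i\xi_i\quad\text{s.t. the pair (1) of each example satisfies (6).} \tag{8}$$

### 2.2 Formulation with the Optimal Limiting Factor

The second formulation describes how a sum can exceed *twice* a threshold $\tau$. At small risk levels, the significant possibility turns out to be that one coordinate exceeds $\tau$ while the others supply the rest. We control the others through the faces of the box.

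A face $F$ fixes some coordinates at endpoints of their intervals. The whole box counts as a face. Let

$$\pi(F)=\mathbf P(X^*\in F),\qquad\mu_F=\mathbf E[X^*\mid X^*\in F].$$

Put $\omega=1+\eta/(4n)$. Define $\hat\pi(F)$ by rounding each factor $p_j$ or $1-p_j$ of $\pi(F)$ up to an integer power of $\omega$. Then $\pi(F)\le\hat\pi(F)\le(1+\eta)\pi(F)$.

**Theorem 2.** *Let $0<\eta\le1/4$, $0<\epsilon\le\exp(-10^6\eta^{-8})$ and $\alpha=\epsilon/\eta$. Consider the following system on $(x,t)$, with auxiliary variables $\tau,\lambda\ge0$:*

$$\Gamma_\alpha(x)\le\tau,\qquad(2+2\eta)\tau\le t, \tag{9}$$

$$\sum_j\mathbf E\big(x_j(X_j^*-\mu_j)-\tau\big)_+\le(1-\eta)\epsilon\lambda, \tag{10}$$

$$x^\top(\mu_F-\mu)+\lambda\hat\pi(F)\le\tau\quad\text{for all faces with }\hat\pi(F)\ge\sqrt\epsilon. \tag{11}$$

*The system has a linear representation with $O(n^3\eta^{-2}\log^2(1/\epsilon))$ inequalities and variables. It is safe, with violation probability at most $(1-\eta/2)\epsilon$, and it has factor $2+17\eta$.*

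*Proof.* Constraint (10) is a weighted sum of $2n$ positive parts of linear forms. Constraints (9) and (11) are represented in Appendix A. This gives the size bound.

Applying (11) to the face on which $Y_j=u_j$ for $j\in I$ gives

$$u_I+\lambda\rho_I\le\tau\quad\text{whenever }\rho_I\ge\sqrt\epsilon. \tag{12}$$

Conversely, (11) follows from

$$u_I+(1+\eta)\lambda\rho_I\le\tau\quad\text{whenever }\rho_I\ge\sqrt\epsilon/2. \tag{13}$$

Indeed, given $F$, let $I$ consist of its fixed coordinates that contribute positively to $x^\top(\mu_F-\mu)$. Then $x^\top(\mu_F-\mu)\le u_I$ and $\hat\pi(F)\le(1+\eta)\rho_I$.

The next lemma turns such face inequalities into a tail bound for all admissible laws.

**Lemma 3.** *Let $Z$ be an index set and $\lambda\ge0$. Suppose that $u_I+\lambda\rho_I\le\tau$ for all $I\subseteq Z$. Then, for all admissible variables and all real $s$,*

$$\lambda\,\mathbf P(S_Z'\ge s)\le(\tau-s)_+.$$

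*Proof.* We use induction on $|Z|$. For $Z=\emptyset$ the claim follows from $\lambda\le\tau$. Otherwise fix $k\in Z$. The hypothesis holds for $Z\setminus\{k\}$ both with $(\lambda,\tau)$ and with $(\lambda\rho_k,\tau-u_k)$. Writing $d=\tau-s$, we get

$$\lambda\,\mathbf P(S'_Z\ge s\mid Y_k')\le\min\big\{(d+Y_k')_+,\ (d+Y_k'-u_k)_+/\rho_k\big\}.$$

If $d\ge v_k$, the first expression has mean $d$. If $d<v_k$, then by (2) the second has mean at most $\mathbf E(d+Y_k-u_k)_+/\rho_k=d_+$. □

*Safety.* The whole box in (11) gives $\lambda\le\tau$. If $\tau=0$, then (10) forces $x=0$ and there is nothing to prove. So scale to $\tau=1$. Put

$$L=\log(1/\epsilon),\qquad\delta=6/L,\qquad\theta=(2\delta)^{-1/2}=\sqrt{L/12}.$$

The assumption on $\epsilon$ gives

$$\theta\ge288\eta^{-4},\qquad\alpha\le\eta^3/16,\qquad\alpha e^{3\theta}\le\sqrt\epsilon/\eta\le1/2.$$

Partition the indices into

$$B=\{j:u_j>1+\eta\},\qquad Z=\{j\notin B:v_j\ge\delta\},\qquad T=\{j\notin B:v_j<\delta\}.$$

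*Step 1: the part $Z$ is bounded above.* If $I\subseteq Z$ and $u_I\le3$, then

$$\rho_I=\prod_{j\in I}(1+u_j/v_j)^{-1}\ge e^{-3/\delta}=\sqrt\epsilon,$$

so $u_I\le1$ by (12). Each $u_j$ with $j\in Z$ is at most 2. Adding indices one at a time therefore shows that $u_Z\le1$. Consequently (12) applies to every subset of $Z$, and Lemma 3 holds for $Z$.

*Step 2: the part $T$ has small variance.* Since $C_\alpha(x)\le1$, (4) shows that the partial sums of any subset of the $Y_j$, $j\in T$, exceed 1 with probability at most $\alpha$. At the first passage their value is at most 3. Restarting after each passage gives $\mathbf P(S_T>3k+1)\le\alpha^{k+1}$ for integers $k\ge0$. Hence

$$\mathbf Ee^{\theta S_T}\le e^\theta+\sum_{k\ge0}\alpha^{k+1}e^{\theta(3k+4)}\le2e^\theta.$$

For $j\in T$ we have $\theta Y_j\ge-1$ and $\theta^2\mathbf EY_j^2=\theta^2u_jv_j\le1$. Now $e^s\ge1+s+s^2/3$ for $s\ge-1$, and $1+s/3\ge e^{s/4}$ for $0\le s\le1$. These inequalities give

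$$\mathbf Ee^{\theta S_T}\ge\exp\big(\theta^2\operatorname{Var}(S_T)/4\big).$$

It follows that $\operatorname{Var}(S_T)\le8/\theta\le\eta^4/36$.

*Step 3: sums outside $Z$ are usually small.* Put $e_j=\mathbf E(Y_j-1)_+$. By (10),

$$\sum_je_j\le(1-\eta)\epsilon\lambda\le(1-\eta)\epsilon.$$

For $j\in B$ we have $\mathbf E(Y_j)_+\le(1+\eta)e_j/\eta$, so $\sum_B\mathbf E(Y_j)_+\le\alpha$. Let $I\subseteq T\cup B$. Apply Chebyshev's inequality on $I\cap T$ and Markov's inequality on $I\cap B$, each at level $\eta/2$. Together with (2), this gives, for all admissible variables,

$$\mathbf P(S_I'>\eta)\le\eta^2/9+2\alpha/\eta\le\eta^2/4. \tag{14}$$

*Step 4: the event $S'>2+2\eta$.* First consider the part of this event on which every $Y_j'\le1+\eta$. Order the indices with $Z$ first. By (4), some partial sum exceeds 1 with probability at most $\alpha$. By Step 1, the first passage occurs after $Z$. The partial sum is then at most $2+\eta$, so the remaining terms must sum to more than $\eta$. By independence and (14), this part has probability at most $\alpha\eta^2/4=\eta\epsilon/4$.

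Otherwise $Y_j'>1+\eta$ for some $j\in B$; in particular $e_j>0$ and $\lambda>0$. Then either $S'_{(T\cup B)\setminus\{j\}}>\eta$ or $S_Z'\ge2-Y_j'$. By independence, (14) and Markov's inequality, the first case has probability at most

$$\frac{\eta^2}4\,\mathbf P(Y_j'>1+\eta)\le\frac{\eta e_j}4.$$

By Lemma 3, applied conditionally on $Y'_j$, the second has probability at most $\mathbf E(Y_j'-1)_+/\lambda\le e_j/\lambda$. Summing over $j$ and adding the first part,

$$\mathbf P(S'>2+2\eta)\le\frac{\eta\epsilon}4+\frac{\eta\epsilon}4+(1-\eta)\epsilon=(1-\eta/2)\epsilon.$$

*The factor.* For $x=0$ take $\tau=\lambda=0$. Otherwise scale to $V(x)=1$ and choose

$$\tau=1+6\eta,\qquad J=\{j:u_j>\tau\},\qquad m=\sum_{j\in J}v_j,\qquad\lambda=\frac m{(1-\eta)\epsilon}.$$

Since $c(\epsilon)\le4$, Lemma 1 and (7) give $\Gamma_\alpha(x)\le(1+\eta)(1+4\eta)\le\tau$. Constraint (10) holds because $\mathbf E(Y_j-\tau)_+$ is at most $v_j$ on $J$ and vanishes off $J$. Lemma 2 gives $m\le2\epsilon<\eta$.

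It remains to check (13). Let $\rho_I\ge\sqrt\epsilon/2$. Then $I\cap J=\emptyset$, since $\rho_j\le v_j\le2\epsilon<\sqrt\epsilon/2$ on $J$. Also $u_I\le1$, since the admissible sum $S_I$ equals $u_I$ with probability $\rho_I>\epsilon$.

Put $s=1-u_I+\eta\in[\eta,1+\eta]$ and define admissible variables as follows. On $I$ keep $Y_j$. On $J$ use the value $s-v_j$ with probability $v_j/s$, and $-v_j$ otherwise. Set the rest to zero. If all variables in $I$ and at least one in $J$ take their upper values, then $S'\ge u_I+s-m>1$. Therefore

$$\epsilon\ge\rho_I(1-e^{-m/s})\ge\frac{\rho_Im}{s+m},$$

which gives $\rho_Im/\epsilon\le1-u_I+2\eta$. Using $\eta\le1/4$,

$$u_I+(1+\eta)\lambda\rho_I\le u_I+\frac{1+\eta}{1-\eta}(1-u_I+2\eta)\le\frac{(1+\eta)(1+2\eta)}{1-\eta}\le\tau.$$

Finally, $(2+2\eta)(1+6\eta)\le2+17\eta$. This proves the theorem. □

The unused risk $\eta\epsilon/2$ allows this formulation to be combined with that of [1]. Split $x$ as in (6), impose (9)–(11) on one part and the constraint of [1] at level $\eta\epsilon/2$ on the other, and add the two margins. The union bound shows that the result is safe. It has factor $2+17\eta$ and also accepts every pair with $t\ge(1+\eta)\beta(x)$.

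### 2.3 Geometric Interpretation of the Formulations

By [1, Lemma 2], the constraint $t\ge\beta(x)$ requires correct classification on the intersection of the box with an ellipsoid centered at $\mu$. By (3), $C_\epsilon$ is the support function of

$$\mathcal Z=\{\mathbf E[g\,(X^*-\mu)]/\epsilon:\ 0\le g\le1,\ \mathbf Eg=\epsilon\},$$

the centered zonoid trimmed region of $X^*$ [12]. Lemma 1 says that $\Gamma_\epsilon$ is the support function of a polytope $\mathcal Q$ with $\mathcal Z\subseteq\mathcal Q\subseteq(1+\eta)\mathcal Z$. Thus (6) intersects the uncertainty set of [1] with one further set, $\mu+\mathcal Q$.

Dilating a box by $K$ about its mean multiplies $V$ by $K$. The optimal value of (8) therefore lies between two exact chance-constrained optima: the one for the given boxes, and the one for boxes dilated by the factor in Theorem 1. It is also at most the optimal value of the program in [1]. Under the assumptions of Theorem 2, using (9)–(11) reduces the dilation to $2+17\eta$.

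## 3 Comparison of Margins

The comparisons in this section are analytical.

### 3.1 Comparison with Bernstein Bounds

**Proposition 1.** *For every $\epsilon\in(0,1)$, the ratios $\mathrm{Ber}/V$ and $\beta/V$ are unbounded over instances, already for $n=1$.*

*Proof.* Take the interval $[0,1]$, mean $p<\epsilon$, and $x=1$. Markov's inequality and the laws supported on $\{0,s\}$ show that $V(1)=p/\epsilon-p$. Treating $\theta\le2\log(1/p)$ and $\theta>2\log(1/p)$ separately gives

$$\mathrm{Ber}(1)+p=\inf_{\theta>0}\frac{\log(1-p+pe^\theta)+\log(1/\epsilon)}\theta\ge\frac{\log(1/\epsilon)}{2\log(1/p)}.$$

Let $p\to0$ and use (5). □

Any bound on the moment generating function that uses only means, supports and independence must hold for $X^*$. The proposition therefore applies to every Chernoff-type approximation in this model.

Theorem 1 can also gain when the means are central. For the box $[-1,1]^{10}$, with $\mu=0$, $x=(1,\dots,1)$ and $\epsilon=0.1$, we have $\beta(x)=\sqrt{20\log10}>6.78$, whereas the binomial probabilities give $C_\epsilon(x)=545.6/102.4<5.33$.

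### 3.2 Comparison with Arbitrary Convex Approximations

**Theorem 3.** *Let $0<\epsilon\le1/9$ and $\ell=\epsilon/(1-\epsilon)$. For the box $[0,1]^n$ with all means equal to $\ell/n$, every convex safe set with factor $K$ satisfies*

$$K\ge\Big(2-\frac1n\Big)\frac{1-\ell}{1+4\ell^{1/3}}.$$

*Proof.* Let $\mathbf 1$ be the all-ones vector. Some coordinate of $X^*$ equals 1 with probability at least $1-e^{-\ell}>\epsilon$. Hence $V(\mathbf 1)\ge1-\ell$.

Let $x^{(i)}$ have $i$th coordinate $n$ and all other coordinates 1. Put $d=2\ell^{1/3}\le1$. For any law in the model, write $(x^{(i)})^\top X=A+Q$, where $A=nX_i$ and $Q=\sum_{j\ne i}X_j$. These variables are independent and nonnegative, with means at most $\ell$.

If $A+Q>1+2d$, then $A>1+d$, or $Q>1+d$, or both exceed $d$. The variable $Q^2-\sum_{j\ne i}X_j^2$ is nonnegative, has mean at most $\ell^2$, and is at least $Q(Q-1)$. So $\mathbf P(Q>1+d)\le\ell^2/d$. Markov's inequality in the other two cases yields

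$$\mathbf P(A+Q>1+2d)\le\frac\ell{1+d}+\frac{\ell^2}d+\frac{\ell^2}{d^2}\le\ell\Big(1-\frac d2+\frac{2\ell}{d^2}\Big)=\ell\Big(1-\frac{\ell^{1/3}}2\Big).$$

Since $\ell\le1/8$, the last expression is at most $\ell(1-\ell)\le\epsilon$. Thus $V(x^{(i)})\le1+2d$.

A set with factor $K$ contains all the pairs $(x^{(i)},K(1+2d))$. If it is convex, it contains their average $\big((2-1/n)\mathbf 1,\ K(1+2d)\big)$. Safety then gives $K(1+2d)\ge(2-1/n)(1-\ell)$. □

Let $K^*(\epsilon)$ be the infimum of those $K$ for which every instance, in every dimension, has a convex safe set with factor $K$. Theorems 2 and 3 show that, as $\epsilon\to0$,

$$2-O(\epsilon^{1/3})\le K^*(\epsilon)\le2+O\big((\log(1/\epsilon))^{-1/8}\big).$$

## 4 Conclusions

For independent features with known means and intervals, and $\epsilon<1/4$, the cone constraint of [1] can be enlarged to a safe constraint of polynomial size that is within an explicit dimension-free factor of the exact one. As $\epsilon\to0$, the best factor available to convex approximations tends to 2, and linear formulations of polynomial size attain this limit.

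Both formulations are considerably larger than that of [1], and we have not tested them on data. The threshold on $\epsilon$ in Theorem 2 is far below practical risk levels, where Theorem 1 is the relevant result. The exact value of $K^*(\epsilon)$ at a fixed risk level remains open.

## A Computation of the Linear Representations

**Proof of Lemma 1.** The recursion below is an instance of the CVaR decomposition of Pflug and Pichler [13]. Chow et al. [14] interpolate that decomposition on a geometric grid, and Li and Shi [15] use a related dynamic program to evaluate a tail probability. Here we need an upper bound, with relative error, that is described by inequalities linear in $x$.

Put $\gamma=\eta/4$, $\omega=1+\eta/(4n)$ and $A(r)=(1-\gamma)r+\gamma\alpha$. Choose a grid $G\subset[0,1]$, containing 0 and 1, such that the odds $A(r)/(1-A(r))$ at consecutive nodes differ by a factor at most $\omega$. These odds lie between $\gamma\alpha$ and $2/\gamma$, so $|G|=O(n\eta^{-1}\log(1/(\eta\alpha)))$ nodes suffice.

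The variables are the values on $G$ of functions $f_1,\dots,f_n$, extended to $[0,1]$ by linear interpolation. Set $f_0=0$. Require each $f_j$ to be concave and, for all $r,s\in G$,

$$f_j\big((1-p_j)r+p_js\big)\ge(1-p_j)f_{j-1}(r)+p_jf_{j-1}(s)+p_j(1-p_j)(b_j-a_j)(s-r)x_j. \tag{15}$$

These are $O(n|G|^2)$ homogeneous linear inequalities in $(f,x)$. Let $\Gamma_\alpha(x)$ be the minimum of $f_n(\alpha)/\alpha$ subject to them.

*Lower bound.* Let $\Phi_j(r)$ be the maximum of $\mathbf E[g\sum_{k\le j}x_k(X^*_k-\mu_k)]$ over functions $g(X_1^*,\dots,X_j^*)\in[0,1]$ with mean $r$. These functions are concave and satisfy

$$0=\Phi_0\le\Phi_1\le\dots\le\Phi_n,\qquad\Phi_n(\alpha)=\alpha C_\alpha(x).$$

Conditioning on $X_j^*$ shows that $\Phi_j(\bar r)$ is the maximum of the right side of (15), with $\Phi_{j-1}$ in place of $f_{j-1}$, over $r,s\in[0,1]$ with $(1-p_j)r+p_js=\bar r$.

On each grid rectangle, the left side of (15) is concave in $(r,s)$ and the right side is affine. So (15) extends from the corners to all of $[0,1]^2$. Induction gives $f_j\ge\Phi_j$, and hence $\Gamma_\alpha\ge C_\alpha$.

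*Upper bound.* Put $\Psi_j=(\Phi_j\circ A)/(1-\gamma)$, and let $\bar\Psi_j$ be its linear interpolant on $G$, which is concave. Every nonnegative concave function $\Phi$ on $[0,1]$ satisfies

$$\Phi(r)\ge\min\Big\{\frac rs,\frac{1-r}{1-s}\Big\}\Phi(s)\qquad(0<s<1).$$

By the choice of $G$, it follows that $\Psi_j/\omega\le\bar\Psi_j\le\Psi_j$.

Since $A$ is affine with slope $1-\gamma$, the functions $\Psi_j$ satisfy (15). They also satisfy (15) without its last term, because $\Psi_j\ge\Psi_{j-1}$ and $\Psi_{j-1}$ is concave. Add $\omega^{j-1}-1$ times the latter inequality to the former. This shows that (15) holds with $\omega^{j-1}\Psi_j$ on the left and $\omega^{j-1}\Psi_{j-1}$ on the right. Hence $f_j=\omega^j\bar\Psi_j$ is feasible. As $A(\alpha)=\alpha$,

$$\Gamma_\alpha(x)\le\frac{\omega^n}{1-\gamma}C_\alpha(x)\le\frac{e^{\eta/4}}{1-\eta/4}C_\alpha(x)\le(1+\eta)C_\alpha(x).\qquad\square$$

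**Representation of (11).** We use the usual dynamic program for knapsack. Let the rounded values of $p_j$ and $1-p_j$ be $\omega^{-k_j^+}$ and $\omega^{-k_j^-}$. Let $N$ be the largest integer with $\omega^{-N}\ge\sqrt\epsilon$. For $1\le j\le n$ and $0\le k\le N$, impose

$$d_{0,k}=0,\qquad d_{j,k}\ge d_{j-1,k},\qquad d_{n,k}+\lambda\omega^{-k}\le\tau,$$

$$d_{j,k}\ge d_{j-1,k-k_j^+}+x_j(b_j-\mu_j),\qquad d_{j,k}\ge d_{j-1,k-k_j^-}+x_j(a_j-\mu_j),$$

omitting inequalities with a negative index. The least value of $d_{n,k}$ allowed by the recursion is the maximum of $x^\top(\mu_F-\mu)$ over faces with $\hat\pi(F)\ge\omega^{-k}$. Since $\lambda\ge0$, the system is solvable exactly when (11) holds. It has $O(n^2\eta^{-1}\log(1/\epsilon))$ inequalities.
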